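# A Short Proof of the Conjugate Gradient Lower Bound for Gaussian Process Regression Using Spherical Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the conjugate gradient lower bound (CGLB) of Artemev, Burt and van der Wilk on the log marginal likelihood of Gaussian process regression. The marginal likelihood is an average over the part of the prior that the inducing points miss. We write this part in terms of a standard Gaussian vector and apply Jensen's inequality with the length of that vector held fixed. This bounds the quadratic and log-determinant terms together. The proof involves no eigenvalues, determinant inequalities, variational distributions or optimisation, and it covers every value of the auxiliary vector in CGLB.

## 1 Introduction

Hyperparameters of a Gaussian process model are usually chosen by maximising the log marginal likelihood (LML). On large datasets the LML is often replaced by a cheaper lower bound, such as the one from sparse variational Gaussian process regression (SGPR) (Titsias, 2009). Artemev et al. (2021) tightened that bound in two ways. They introduced an auxiliary vector $v$, chosen by conjugate gradients, and they replaced the trace penalty by a logarithmic one. The resulting bound, CGLB, is their main theoretical result.

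We prove CGLB with one application of Jensen's inequality. The marginal likelihood is bounded below by the expectation of an exponential in a standard Gaussian vector $w$. Averaging the exponent over all of $w$ gives the trace penalty of SGPR. Averaging it only over the *direction* of $w$ gives the logarithmic penalty of CGLB.

We know of two earlier approaches. Artemev et al. (2021) bound the two terms of the LML separately, using comparison theorems for eigenvalues and inverses together with the arithmetic-geometric mean (AM-GM) inequality. Titsias (2025) and Bui et al. (2025) recover the case $v=0$ by optimising over an enlarged variational family. Section 3.4 compares these arguments with the one given here.

We build on Shi et al. (2020, Appendix A), who write the marginal likelihood as an average over the residual process and apply Jensen's inequality without conditioning. The passage from $y$ to $y-Kv$ is the same algebra as in Artemev et al. (2021), who build on Gibbs and MacKay (1997). Using symmetry to remove the linear term of a shifted Gaussian density is standard in small ball estimates (e.g. van der Vaart and van Zanten, 2008). Jensen's inequality on a sphere is standard in convex geometry (e.g. Ball, 1997). Our contribution is the observation that conditioning on $\|w\|$ yields exactly CGLB.

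## 2 Background

This section fixes notation for the regression model and its sparse approximation.

### 2.1 Gaussian Process Regression

Let $f\sim\mathcal{GP}(0,k)$ be observed at $x_1,\dots,x_n$ with independent Gaussian noise of variance $\sigma^2>0$, giving $y\in\mathbb R^n$. Let $K_{ff}$ be the covariance matrix of $\mathbf f=(f(x_i))_{i=1}^n$, and put $K=K_{ff}+\sigma^2I$. For positive definite $A$, we write $\varphi_A$ for the density of $\mathcal N(0,A)$:

$$
\log\varphi_A(x)=c-\tfrac12x^\top A^{-1}x-\tfrac12\log|A|,\qquad c=-\tfrac n2\log2\pi. \tag{1}
$$

The LML at hyperparameters $\theta$ is $\log p(y;\theta)=\log\varphi_K(y)$.

### 2.2 Sparse Approximations

Let $\mathbf u=(f(z_j))_{j=1}^m$ be the values of $f$ at the inducing points. Write $K_{uu}$ for their covariance matrix, assumed invertible as usual, and $K_{uf}$ for their covariance with $\mathbf f$. Define

$$
Q_{ff}=K_{uf}^\top K_{uu}^{-1}K_{uf},\qquad Q=Q_{ff}+\sigma^2I.
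$$

Then $Q-\sigma^2I$ is the covariance of $K_{uf}^\top K_{uu}^{-1}\mathbf u$, and $K-Q$ is the covariance of $\mathbf f-K_{uf}^\top K_{uu}^{-1}\mathbf u$. Both are therefore positive semi-definite (PSD). Nothing else about the model will be used.

## 3 A Lower Bound on the Log Marginal Likelihood

We state the bound, record three elementary properties of Gaussian vectors, and then give the proof.

### 3.1 The Conjugate Gradient Lower Bound

**Theorem 1** (Artemev et al., 2021, Lemma 1). *Let $\sigma^2>0$, and let $K,Q\in\mathbb R^{n\times n}$ be symmetric with $Q-\sigma^2I$ and $K-Q$ PSD. For any $y,v\in\mathbb R^n$, with $r=y-Kv$,*

$$
\log\varphi_K(y)\ge c-\frac12\Big(r^\top Q^{-1}r+2y^\top v-v^\top Kv\Big)-\frac12\left(\log|Q|+n\log\Big(1+\frac{\operatorname{tr}(K-Q)}{n\sigma^2}\Big)\right). \tag{2}
$$

### 3.2 Properties of Gaussian Vectors

Write $K-Q=BB^\top$ with $B\in\mathbb R^{n\times n}$, for instance a Cholesky factor. The matrix $B$ may be singular. Let $w\sim\mathcal N(0,I_n)$ and $h=Bw$.

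**Shifts.** Expanding the square in (1) gives, for all $x,b\in\mathbb R^n$,

$$
\varphi_A(x-b)=\varphi_A(x)\exp\big(x^\top A^{-1}b-\tfrac12b^\top A^{-1}b\big). \tag{3}
$$

**Sums.** Adding an independent $\mathcal N(0,Q)$ vector to $h$ gives an $\mathcal N(0,K)$ vector. Hence

$$
\varphi_K(x)=\mathbb E\,\varphi_Q(x-h). \tag{4}
$$

This holds at every $x$, since both sides are continuous.

**Spheres.** Permuting the coordinates of $w$, or changing their signs, preserves both $\|w\|$ and the law of $w$. So, given $\|w\|$, each $w_i$ has mean zero, each $w_iw_j$ with $i\ne j$ has mean zero, and each $w_i^2$ has mean $\|w\|^2/n$. Since $\operatorname{tr}(B^\top B)=\operatorname{tr}(K-Q)$,

$$
\mathbb E\big[h\,\big|\,\|w\|\big]=0,\qquad \mathbb E\big[\|h\|^2\,\big|\,\|w\|\big]=\frac{\operatorname{tr}(K-Q)}{n}\,\|w\|^2. \tag{5}
$$

### 3.3 Bounding Both Terms at Once

*Proof of Theorem 1.* Put $\tau=\operatorname{tr}(K-Q)/(n\sigma^2)\ge0$. We have $h^\top Q^{-1}h\le\|h\|^2/\sigma^2$, because with $a=Q^{-1}h$ and $P=Q-\sigma^2I$,

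$$
\|h\|^2-\sigma^2h^\top Q^{-1}h=\|Pa\|^2+\sigma^2a^\top Pa\ge0.
$$

Combining this with (4) and (3) gives the first line of

$$
\begin{aligned}
\frac{\varphi_K(r)}{\varphi_Q(r)}=\mathbb E\,\frac{\varphi_Q(r-h)}{\varphi_Q(r)}
&\ge\mathbb E\exp\Big(r^\top Q^{-1}h-\frac{\|h\|^2}{2\sigma^2}\Big)\\
&\ge\mathbb E\exp\Big(-\frac{\tau\|w\|^2}{2}\Big)=(1+\tau)^{-n/2}.
\end{aligned} \tag{6}
$$

The second inequality is Jensen's inequality conditional on $\|w\|$, with the mean of the exponent read off from (5). The last equality is a product of $n$ copies of the integral $(2\pi)^{-1/2}\int e^{-(1+\tau)t^2/2}\,dt=(1+\tau)^{-1/2}$.

Finally, (3) with $A=K$, $x=y$ and $b=Kv$, followed by (6), gives

$$
\log\varphi_K(y)+y^\top v-\tfrac12v^\top Kv=\log\varphi_K(r)\ge\log\varphi_Q(r)-\tfrac n2\log(1+\tau).
$$

By (1), this is (2). $\square$

**Remark.** The two estimates from which Artemev et al. (2021) assemble CGLB now follow from it. Taking $y=v=0$ in (2) gives their bound on $\log|K|$. Replacing $(y,v)$ by $(sy,sv)$, dividing by $s^2$ and letting $s\to\infty$ gives their upper bound on $y^\top K^{-1}y$.

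### 3.4 Spherical Averaging versus Matrix and Variational Arguments

**Matrix arguments.** The original proof rests on two cited theorems about positive definite matrices with $K-Q$ PSD. One says that each ordered eigenvalue of $K$ is at least the corresponding eigenvalue of $Q$. It is combined with AM-GM to bound the log-determinant. The other says that $Q^{-1}-K^{-1}$ is PSD, and it bounds the quadratic term. That proof can be shortened by diagonalising $Q^{-1/2}KQ^{-1/2}$. It then needs the spectral theorem, AM-GM, a comparison of traces and a separate estimate for the quadratic term.

In (6), one average serves both purposes: it removes the term involving $r$, and it turns $\|h\|^2$ into a trace. The only matrix inequality left compares $Q^{-1}$ with a multiple of the identity, and it was verified in one line.

**Variational arguments.** Titsias (2025) and Bui et al. (2025) introduce a distribution $q(\mathbf f\mid\mathbf u)q(\mathbf u)$ with a rescaled conditional covariance, in the simplest case $s(K-Q)$. They evaluate a Gaussian Kullback-Leibler divergence and an expected log likelihood, optimise over $q(\mathbf u)$, and then optimise over $s$. A singular $K-Q$ can be handled by continuity, as in the recent account of Hoxha (2026). This gives (2) for $v=0$, and the shift (3) would extend it to all $v$.

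The proof above needs no choice of family, neither optimisation and no limit. It also accounts for the optimum that those authors find. Weighting the law of $w$ by the factor $e^{-\tau\|w\|^2/2}$ in (6) produces $\mathcal N(0,sI)$ with $s=1/(1+\tau)$, which is their optimal scale.

## 4 Conclusion

CGLB is Jensen's inequality applied on each sphere of the whitened residual process. The logarithm in its penalty comes from integrating the radius exactly, where SGPR averages over it. The appendix shows that the later refinements of the penalty follow from the same calculation with different conditioning.

## Appendix A. Additional Bounds from Other Conditionings

Nothing in this appendix is needed for Theorem 1. Write $D=K-Q$.

If Jensen's inequality is applied in (6) without conditioning, the right hand side becomes $\exp(-\operatorname{tr}(D)/(2\sigma^2))$. For $v=0$ this is the bound of Titsias (2009).

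Conditioning on more than $\|w\|$ gives the next statement. For $v=0$ it is due to Bui and Titsias (2025), and for blocks of size one to Titsias (2025) and Bui et al. (2025).

**Proposition 2.** *Partition $\{1,\dots,n\}$ into blocks $J$, and let $D_{JJ}$ be the corresponding diagonal blocks of $D$. Under the hypotheses of Theorem 1, inequality (2) remains true with $n\log\big(1+\operatorname{tr}(D)/(n\sigma^2)\big)$ replaced by $\sum_J\log|I+\sigma^{-2}D_{JJ}|$.*

*Proof.* Take $B$ to be the symmetric square root of $D$, so that $\|h\|^2=w^\top Dw$. In (6), condition on all the matrices $w_Jw_J^\top$ in place of $\|w\|$. Changing the sign of one block of $w$ preserves these matrices and the law of $w$. The conditional mean of $h$ is therefore zero, and that of $\|h\|^2$ is $\sum_Jw_J^\top D_{JJ}w_J$. By Jensen's inequality and independence of the blocks,

$$
\frac{\varphi_K(r)}{\varphi_Q(r)}\ge\prod_J\mathbb E\exp\Big(-\frac{w_J^\top D_{JJ}w_J}{2\sigma^2}\Big)=\prod_J\big|I+\sigma^{-2}D_{JJ}\big|^{-1/2}.
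$$

The equality is the normalisation of a Gaussian density with precision matrix $I+\sigma^{-2}D_{JJ}$. The last step of the proof of Theorem 1 now applies unchanged. $\square$
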